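# Multi-class ultra-imbalanced classification: smooth convex losses need $K(K-1)/2$ linear scores for $K$ Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2024) compare loss functions in the population limit where the minority prior vanishes. For two Gaussian classes they show that the exponential loss learns the linear score with the best AUC, and they leave the multi-class theory open. We determine the best guarantee that a smooth convex loss can offer for $K$ classes. Suppose that $m$ affine scores are trained by population risk minimization on $K$ Gaussian classes with arbitrary covariances, that some linear classifier has error tending to zero, and that any decoder may be applied to the learned scores. The best worst-case balanced accuracy is exactly $\min\{K,c(m)\}/K$, where $c(m)$ is the largest integer $c$ with $c(c-1)/2\le m$. The upper bound holds at every prior, and a single loss attains it at all priors. Thus no smooth convex loss on $K$ logits guarantees more than about $\sqrt{2/K}$, and full accuracy requires one score per pair of classes. Two losses with identical statistical information can have guarantees $1$ and at most $2/K$.

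## 1 Introduction

### 1.1 Motivations and contributions

Imbalanced data often contain several rare classes. A fraud detector, for example, has to tell kinds of fraud from one another as well as from regular activity. Much work on such problems modifies the loss function and keeps the usual output layer, with one logit per class.

Jin et al. [2024] study loss design through *ultra-imbalanced classification* (UIC), in which samples are unlimited and the minority prior tends to zero. They compare losses by the decay of their statistical information, and they test the comparison on linear classifiers for Gaussian data. With two Gaussian classes, cross entropy ignores the minority covariance, whereas the exponential loss is AUC-optimal. This motivates their tunable boosting loss (TBL). They leave two questions for future work: the theory for more than two classes, and the general relation between statistical information and the learned linear classifier.

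We ask for a modest multi-class version of their guarantee. If $K$ Gaussian classes can be separated almost perfectly by a linear classifier, does some loss learn scores from which the classes can be recovered? For smooth convex losses on $m$ affine scores, we prove that the best worst-case balanced accuracy is

$$
\frac{\min\{K,c(m)\}}{K},\qquad c(m)=\left\lfloor\frac{1+\sqrt{1+8m}}{2}\right\rfloor. \tag{1}
$$

With 1000 classes and 1000 logits this is $4.5\%$, although the model contains a nearly perfect classifier. Our contributions are the following.

- **A collapse theorem.** We give a linear-algebraic condition on a smooth convex loss under which prescribed groups of Gaussian classes can receive almost identical score distributions (Theorem 6). Every such loss satisfies it with at most $c(m)$ groups. The conclusion holds at every prior and for every decoder, so reweighting and post-hoc calibration do not remove it.
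- **A matching loss.** A sum of binary exponential losses along the edges of a graph has guaranteed accuracy $\chi/K$ at all priors, where $\chi$ is the chromatic number (Theorem 8). This proves (1), which is Theorem 9. We also show that full accuracy forces a one-versus-one structure.
- **Consequences for UIC.** On an explicit fixed task, cross entropy, alpha loss and TBL, in their convex parameter ranges, nearly merge all minority classes in the UIC limit (Theorem 4). For $K\ge3$, statistical information does not determine the guarantee of a loss (Corollary 10).

All results concern affine scores at the population level. The hard task in Theorem 6 depends on the loss and the prior, and its class covariances may differ greatly. Non-convex losses, including the focal loss, are not covered.

### 1.2 Related literature

**Infinite imbalance:** Binary limits of linear classifiers were derived by Bach et al. [2006], Owen [2007], Glasserman and Li [2025] and Jin et al. [2024]. Theorem 4(i) shows that the known binary limit holds class by class. The AUC-optimal direction for two Gaussians is classical [Su and Liu, 1993]. Fang et al. [2021] found a minority collapse in a norm-constrained model with free features. The collapse studied here occurs with fixed features and no regularization.

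**Dimension of convex surrogates:** When all measurable score functions are allowed, $K-1$ scores are necessary and sufficient for a convex loss calibrated for the zero-one loss [Ramaswamy and Agarwal, 2016]. As in that work, we derive a dimension bound from first-order optimality conditions. With linear scores, certain losses on $K$ logits are consistent on exactly separable data [Long and Servedio, 2013; Zhang and Agarwal, 2020]. We show that, for smooth convex losses, a uniform guarantee on almost separable Gaussian data needs quadratically many scores.

**Failures of convex losses:** Long and Servedio [2010] and Ben-David et al. [2012] construct binary distributions on which convex losses perform poorly. For two Gaussian classes the exponential loss is optimal, so those constructions do not apply to our setting. Our obstruction begins at three classes.

**Reductions to binary problems:** One-versus-one training is a standard method [Hastie and Tibshirani, 1998; Allwein et al., 2000]. Daniely et al. [2012] compare the expressive power of such reductions. Our bound holds on tasks for which $K$ logits are already expressive enough.

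## 2 Multi-class ultra-imbalance and the number of scores

### 2.1 The formulation

We write $[K]=\{1,\dots,K\}$, $\Phi$ for the standard normal distribution function, and $\mathrm{TV}$ for total variation distance. A prior $\pi$ is a probability vector with positive entries. In the UIC limit, class $K$ is the majority and $\pi_1,\dots,\pi_{K-1}\to0$ at arbitrary rates.

**Definition 1.** A *Gaussian task* is a family $P_k=N(\mu_k,\Sigma_k)$, $k\in[K]$, on some $\mathbb R^d$, with every $\Sigma_k\succ0$. It is *$\delta$-separable* if there are affine functions $f_1,\dots,f_K$ such that

$$
P_k\big(f_k(X)>f_j(X)\text{ for all }j\ne k\big)\ge1-\delta\qquad\text{for every }k.
$$

**Definition 2.** A *smooth convex loss with $m$ scores* is a family of convex $C^2$ functions $\ell_k:\mathbb R^m\to[0,\infty)$, $k\in[K]$, such that:

1. each $\ell_k$ and its first two derivatives grow at most exponentially;
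2. $\sum_k\ell_k$ has a positive definite Hessian everywhere and tends to infinity at infinity.

No symmetry or calibration is assumed. If a loss is unchanged by adding a constant to all $K$ logits, we set $u_K=0$ and count $m=K-1$ scores. On a Gaussian task the risk

$$
\sum_k\pi_k\,\mathbb E_{X\sim P_k}\,\ell_k(WX+b)
$$

has a unique minimizer $(W,b)$, as shown in Appendix B. Let $\nu_k$ be the law of the learned score $WX+b$ under $P_k$.

**Definition 3.** The *accuracy* of $\ell$ on a task $P$ is

$$
\mathrm{Acc}(\ell,\pi,P)=\sup_{D:\mathbb R^m\to[K]}\ \frac1K\sum_k\nu_k(D=k),
$$

where $D$ ranges over measurable decoders. The *guaranteed accuracy* is

$$
\mathcal A(\ell,\pi)=\lim_{\delta\downarrow0}\ \inf\{\mathrm{Acc}(\ell,\pi,P):P\text{ is a }\delta\text{-separable Gaussian task}\}.
$$

The decoder may depend on the task. An upper bound on $\mathcal A$ therefore applies to the argmax rule, to post-hoc logit adjustment [Menon et al., 2021], and to any nonlinear classifier fitted on the scores.

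### 2.2 A motivating case: softmax losses under UIC

Let $p=\mathrm{softmax}(u_1,\dots,u_{K-1},0)$. A *softmax loss of index $\beta\ge0$* is a smooth convex loss $\ell_k=\varphi(p_k)$ with

$$
h(t):=-t\varphi'(t)=t^{-\beta}h_0(t),
$$

where $h_0$ is continuous and positive on $[0,1]$. Appendix A verifies the following examples.

- **Cross entropy:** $\varphi(t)=-\log t$, with $\beta=0$.
- **Poly loss** [Leng et al., 2022]: $\varphi(t)=-\log t+\epsilon(1-t)$ for $-1<\epsilon\le1$, with $\beta=0$.
- **Alpha loss** [Sypherd et al., 2022]: $\varphi(t)=(t^{-\beta}-1)/\beta$, with $\beta=1/\alpha-1$ and $0<\alpha<1$.
- **TBL**, applied to the probability of the true class: $\varphi(t)=e^{C(t-1)}(t^{-\beta}-1)/\beta$, with the same $\beta$ and $0\le C\le\min\{1,(1+\sqrt\beta)^2/2.6\}$. This range contains all the tuned pairs $(\alpha,C)$ listed by Jin et al.

For $R\ge1$, put $B=R^{-2}I+R^2\mathbf 1\mathbf 1^\top$, a matrix of order $K-1$. Define a task on $\mathbb R^{K-1}\times\mathbb R^{K-1}$ by

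$$
P_K=N(0,B)\otimes N(0,R^4I),\qquad P_k=N(Be_k,B)\otimes N(Re_k,I)\quad(k<K). \tag{2}
$$

**Theorem 4.** *Let $\ell$ be a softmax loss of index $\beta$.*

*(i) On every Gaussian task, the rows of the learned matrix $W$ satisfy, in the UIC limit,*

$$
w_k\to(\Sigma_K+\beta\Sigma_k)^{-1}(\mu_k-\mu_K),\qquad k<K.
$$

*(ii) The task (2) is $K\Phi(-R/3)$-separable. In the UIC limit on this task, $\lim\mathrm{TV}(\nu_j,\nu_k)\le(2+\beta)/R$ for all $j,k<K$.*

In the limit, each minority class is fitted against the majority alone. In (2) the minority classes are separated by features on which the majority is widely spread, and these features are suppressed. For large $R$, the same task defeats every index in a given bounded range.

The usual comparison of logits can fail even with mild variance ratios. Take minority classes $N(R,1)$ and $N(2R,4)$, majority class $N(0,1)$, and $\alpha=1/2$. Then $w_1\to R/2$ and $w_2\to2R/5$, so $u_2-u_1$ ranks the two minority classes backwards.

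We next ask whether any other loss avoids such failures.

### 2.3 A framework for comparing multi-class losses

Our comparison uses the directions of score space that affect the loss of each class.

**Definition 5.** The *gradient space* of class $k$ is $E_k=\mathrm{span}\{\nabla\ell_k(u):u\in\mathbb R^m\}$. For $G\subseteq[K]$, put $E_G=\sum_{k\in G}E_k$. A partition of $[K]$ is *collapsible* if every block $G$ satisfies

$$
E_j\cap E_{G\setminus\{j\}}\ \subseteq\ E_{[K]\setminus G}\qquad\text{for all }j\in G. \tag{3}
$$

Condition (3) says that a direction which class $j$ shares with the rest of its block is also shared with the classes outside the block.

**Theorem 6 (collapse).** *Let $\ell$ be a smooth convex loss with $m$ scores, and fix a collapsible partition with $s$ blocks. For every prior $\pi$ and every $\delta\in(0,1)$, there is a $\delta$-separable Gaussian task in dimension at most $m+2K$ on which*

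$$
\mathrm{TV}(\nu_j,\nu_k)<\delta\qquad\text{whenever }j,k\text{ lie in the same block}.
$$

*Consequently $\mathcal A(\ell,\pi)\le s/K$.*

The proof, in Appendix B, starts with features that separate the blocks. It adds at most $m$ weak features, until the range of the learned coefficients detects every gradient that a further feature could produce. It then adds features that separate the classes within each block. By (3), their values outside the block can be chosen to cancel their gradients, so they receive coefficient exactly zero.

**Lemma 7.** *Any subspaces $E_1,\dots,E_K\subseteq\mathbb R^m$ admit a collapsible partition whose number of blocks $s$ satisfies $s(s-1)/2\le m$.*

This is a subspace version of the classical fact that a graph with chromatic number $s$ has at least $s(s-1)/2$ edges.

### 2.4 A loss that is optimal at every prior

Let $\Gamma$ be a graph on $[K]$ with at least one edge. Use one score $u_{ij}=-u_{ji}$ for each edge, and define

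$$
\ell^\Gamma_k(u)=\sum_{j:\ \{j,k\}\in\Gamma}e^{-u_{kj}}.
$$

This is a smooth convex loss. The complete graph gives the *one-versus-one exponential loss*.

**Theorem 8.** *For every prior, $\mathcal A(\ell^\Gamma,\pi)=\chi(\Gamma)/K$, where $\chi$ is the chromatic number. For the complete graph, every prior and every $\delta$-separable Gaussian task with $\delta<1/2$,*

$$
\mathrm{Acc}(\ell^\Gamma,\pi,P)\ge1-(K-1)\,\Phi\!\left(\Phi^{-1}(\delta)/\sqrt2\right).
$$

Theorem 6, Lemma 7 and Theorem 8 give the main result.

**Theorem 9 (exact accuracy law).** *Let $K\ge2$ and $m\ge1$. For every prior $\pi$,*

$$
\max_\ell\ \mathcal A(\ell,\pi)=\frac{\min\{K,c(m)\}}K,
$$

*where the maximum is over smooth convex losses with $m$ scores. One loss attains the maximum at all priors, and its accuracy on each Gaussian task does not depend on the prior. In particular, guaranteed accuracy $1$ is possible if and only if $m\ge K(K-1)/2$.*

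The optimal guarantee is thus the same for balanced and ultra-imbalanced data, and choosing the loss with knowledge of the prior does not improve it.

## 3 Consequences for loss design

### 3.1 Commonly used losses

If $E_K=\mathbb R^m$, the partition into $\{K\}$ and $[K-1]$ is collapsible. The same is true if $E_1,\dots,E_{K-1}$ are linearly independent. These two observations give the first four rows of Table 1. Class weights and additive logit adjustments leave every $E_k$ unchanged, so those rows include such variants.

**Table 1: Guaranteed accuracy at any prior.**

| Loss | Scores $m$ | Gradient spaces | $\mathcal A$ |
|---|---|---|---|
| Cross entropy, poly, alpha, TBL (ranges of Section 2.2) | $K-1$ | $\mathbb R^m$ | $\le2/K$ |
| One-versus-rest logistic; square loss $\lVert u-e_k\rVert^2$ | $K$ | $\mathbb R^m$ | $\le2/K$ |
| Tied exponential $\sum_{j\ne k}e^{u_j-u_k}$ | $K-1$ | $\mathbb R^m$ | $\le2/K$ |
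| $e^{-u_k}$ on $\sum_ju_j=0$ [Zhu et al., 2009] | $K-1$ | lines, any $K-1$ independent | $\le2/K$ |
| Best smooth convex loss | $K-1$ | see Theorem 9 | $c(K-1)/K\sim\sqrt{2/K}$ |
| One-versus-one exponential | $K(K-1)/2$ | edges at $k$ | $1$ |

### 3.2 Statistical information

Let $\underline L(q)=\inf_u\sum_kq_k\ell_k(u)$ be the pointwise Bayes risk, and let $\eta(X)$ be the vector of posterior class probabilities. The multi-class statistical information is $\underline L(\pi)-\mathbb E\,\underline L(\eta(X))$ [Duchi et al., 2018].

**Corollary 10.** *The tied exponential loss and the one-versus-one exponential loss have the same statistical information on every task and at every prior. Their guaranteed accuracies are at most $2/K$ and exactly $1$, respectively.*

For $K\ge3$, no comparison based only on statistical information, or on its decay under UIC, can therefore determine the guaranteed accuracy.

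### 3.3 Rigidity and non-smooth losses

**Corollary 11.** *Suppose a smooth convex loss has $\mathcal A(\ell,\pi)>1-1/K$ at some prior. Then there are linearly independent directions $r_{ij}$, one for each pair of classes, such that $\ell_k$ is constant along $r_{ij}$ whenever $k\notin\{i,j\}$. If $m=K(K-1)/2$, then in this basis each $\ell_k$ depends only on the scores of the pairs containing $k$.*

For non-smooth losses, such as multi-class hinge losses, we obtain the bound for approximate minimizers.

**Corollary 12.** *Let $\ell_k:\mathbb R^m\to[0,\infty)$ be convex and Lipschitz, with $\sum_k\ell_k\to\infty$ at infinity. For every prior and every $\delta\in(0,1)$, there are a $\delta$-separable Gaussian task and affine scores with risk within $\delta$ of the minimum on which every decoder has balanced accuracy at most $c(m)/K+\delta$.*

**Remark 1.** For softmax losses, the matrix $W$ in Theorem 6 has full row rank. The collapse therefore persists under small perturbations of the Gaussian parameters or of $W$. In particular, it is inherited by any consistent estimator of $W$.

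## 4 Conclusions and future work

On almost separable Gaussian tasks, the best smooth convex loss with $m$ affine scores is guaranteed to keep about $\sqrt{2m}$ classes apart, up to the total $K$. The binary success of the exponential loss extends to $K$ classes at every level of imbalance when each pair of classes has its own score. No smooth convex loss achieves this with fewer scores.

Two questions remain. One is whether exact minimizers of non-smooth convex losses can exceed (1). The other is how the guarantee improves when the ratios between class covariances are bounded.

## Appendix A: Proof of Theorem 4

**The four examples.** Put $\psi(t)=(1-t)h(t)$. We first check that $\psi'<0$ on $(0,1)$. This is immediate for cross entropy, poly loss and alpha loss, where $h(t)$ equals $1$, $1+\epsilon t$ and $t^{-\beta}$. For TBL,

$$
h(t)=t^{-\beta}e^{C(t-1)}(1-Cq(t)),\qquad q(t)=t(1-t^\beta)/\beta.
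$$

Here $0\le q\le-t\log t\le1/e$ and $q'\ge-1$. In the stated range,

$$
(\log\psi)'\le C+\frac{C}{1-C/e}-\frac1{1-t}-\frac\beta t\le2.59\,C-(1+\sqrt\beta)^2<0.
$$

Now write $\ell_k=F(z_k)$, where $z_k=\log\sum_{j\ne k}e^{u_j-u_k}$ is convex and $p_k=1/(1+e^{z_k})$. Then $F'=\psi(p_k)>0$ and $F''=-\psi'(p_k)p_k(1-p_k)>0$. A null vector $r$ of

$$
\nabla^2\ell_k=F'\nabla^2z_k+F''\nabla z_k\nabla z_k^\top
$$

is a null vector of both terms. With $r_K=0$, the first term forces the differences $r_j-r_k$, $j\ne k$, to be equal, and the second forces their common value to be zero. Thus $r=0$. Each $\ell_k$ has a positive definite Hessian, and so $E_k=\mathbb R^{K-1}$. The growth bounds follow from the formulas. Finally, $\sum_k\ell_k\to\infty$ because $\varphi(0+)=\infty$.

**Proof of (i).** For $k<K$ put $t_k=\pi_k^{1/(1+\beta)}$, and parametrize

$$
u_k=v_k+\log t_k,\qquad v_k=w_k^\top x+a_k.
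$$

Then $p_k=t_ke^{v_k}p_K$ and $1/p_K=1+\sum_{j<K}t_je^{v_j}$. Let $\tilde X=(X,1)$, and let $\mathbb E_j$ denote expectation under $P_j$. Since $\partial\ell_j/\partial u_k=h(p_j)(p_k-\mathbf 1_{j=k})$, the gradient of the risk in $(w_k,a_k)$, divided by $t_k$, is

$$
\Psi^\pi_k=\sum_{j=1}^K\pi_j\mathbb E_j\big[h(p_j)p_Ke^{v_k}\tilde X\big]-\mathbb E_k\big[e^{-\beta v_k}p_K^{-\beta}h_0(p_k)\tilde X\big].
$$

For $j<K$ we have $\pi_jh(p_j)=t_je^{-\beta v_j}p_K^{-\beta}h_0(p_j)$. Also $1\le1/p_K\le1+\sum_{j<K}e^{v_j}$. Dominated convergence therefore gives, locally uniformly in $\omega=(w_k,a_k)_{k<K}$,

$$
\Psi^\pi_k\to\Psi_k:=h_0(1)\,\mathbb E_K[e^{v_k}\tilde X]-h_0(0)\,\mathbb E_k[e^{-\beta v_k}\tilde X].
$$

The Jacobian of $\Psi$ is positive definite. The last coordinate of the equation $\Psi_k=0$ determines $a_k$ from $w_k$. The other coordinates equate two tilted means:

$$
\mu_K+\Sigma_Kw_k=\mu_k-\beta\Sigma_kw_k.
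$$

Hence $\Psi$ has a unique zero $\omega^*$, with the stated slopes. On any sphere centered at $\omega^*$ we have $\langle\Psi(\omega),\omega-\omega^*\rangle>0$, and the same eventually holds for $\Psi^\pi$. By Brouwer's theorem, $\Psi^\pi$ has a zero inside the sphere. By convexity that zero is the risk minimizer.

**Proof of (ii).** Write the features of (2) as $(x,y)$. Take $f_K=0$ and $f_k=x_1-R^2/2+\kappa y_k$ for $k<K$, with $\kappa>0$. The variable $x_1$ has variance at most $2R^2$. Its mean is $0$ for the majority and at least $R^2$ otherwise. As $\kappa\downarrow0$, the limiting error on each class is at most

$$
\Phi\big(-R/(2\sqrt2)\big)+(K-2)\Phi(-R/\sqrt2)<K\Phi(-R/3).
$$

By (i), $W$ converges to $(1+\beta)^{-1}[\,I\ \ \tau I\,]$, where

$$
\tau=\frac{(1+\beta)R}{R^4+\beta}\le(1+\beta)R^{-3}.
$$

Under class $k<K$, the vector $x+\tau y$ has law $N(Be_k+\tau Re_k,\,B+\tau^2I)$. The Mahalanobis distance between two of these laws is

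$$
\frac{\sqrt2\,(R^{-2}+\tau R)}{\sqrt{R^{-2}+\tau^2}}\le\frac{\sqrt2\,(2+\beta)}R.
$$

Their total variation distance is at most this quantity divided by $\sqrt{2\pi}$. Total variation does not depend on the intercept, and it is continuous in $W$ at a matrix of full row rank. ∎

## Appendix B: Proof of Theorem 6

Replace $\ell_k$ by $\pi_k\ell_k$. This preserves Definition 2 and the spaces $E_k$. The growth bounds justify differentiation and passage to the limit under the Gaussian expectations below. We use four standard facts.

**(F1)** A finite convex function that is bounded above on a line is constant on every parallel line [Rockafellar, 1970, §8]. Since $\ell_k\ge0$, if $\ell_k$ is affine on one line with direction $r$, then $r\perp E_k$.

**(F2)** Gaussian integration by parts: if $(S,a)$ is jointly Gaussian and the scalar $a$ is centered, then $\mathbb E[\nabla\ell_k(S)a]=\mathbb E[\nabla^2\ell_k(S)]\,\mathrm{Cov}(S,a)$.

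**(F3)** Pointwise convergence of finite convex functions to a finite limit is locally uniform [Rockafellar, 1970, Theorem 10.8]. If the limit is coercive, the minimizers are eventually bounded and their cluster points minimize the limit.

**(F4)** Let $H\succeq0$, and let $V$ be a subspace. If $\phi$ is orthogonal to every $r\in V$ with $r^\top Hr=0$, then $\phi+Hv\perp V$ for some $v\in V$. This holds because the range of the compression of $H$ to $V$ is the orthogonal complement in $V$ of its kernel.

### Step 1: An auxiliary problem

Fix $R$ with $\Phi(-R)<\delta$. A *design of size $n\ge0$* is a family of nondegenerate Gaussian laws $Q_1,\dots,Q_K$ of $(U,Z)\in\mathbb R\times\mathbb R^n$ such that:

- $U\sim N(R,1)$ under every $Q_k$;
- $\mathrm{TV}(Q_j,Q_k)<\delta$ whenever $j,k$ lie in the same block.

A design of size $0$ exists. In this appendix $\mathbb E_k$ is expectation under $Q_k$, and $G(k)$ is the block of $k$. Consider

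$$
J=\sum_k\mathbb E_k\,\ell_k(S_k),\qquad S_k=b+AZ+\theta_{G(k)}U,
$$

over $b\in\mathbb R^m$, $A\in\mathbb R^{m\times n}$ and $\theta_G\in E_G$. A component of $\theta_G$ orthogonal to $E_G$ would not affect $J$. A minimizer is therefore also a minimizer without the restriction $\theta_G\in E_G$.

**Lemma B.1.** *$J$ is coercive. All its minimizers have the same $(b,A)$ and the same functions $\nabla\ell_k(S_k)$.*

*Proof.* If the convex function $J$ is not coercive, it is nonincreasing on a ray from the origin. Let $(b,A,\theta)\ne0$ be the direction of the ray, and let $S_k$ be the corresponding scores.

As $t\to\infty$, the quotient $(\ell_k(tv)-\ell_k(0))/t$ increases to a limit in $[0,\infty]$. The limit is zero exactly on the closed cone

$$
C_k=\{v:\ell_k(tv)\le\ell_k(0)\text{ for all }t\ge0\}.
$$

By monotone convergence, $S_k\in C_k$ almost surely. Since $Q_k$ has full support, this holds at every $(U,Z)$.

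Taking $U=0$ gives $b+AZ\in\bigcap_kC_k=\{0\}$, so $b=0$ and $A=0$. It follows that $\pm\theta_G\in C_k$ for all $k\in G$. By (F1), $\theta_G\perp E_G$, and hence $\theta_G=0$. This is a contradiction.

Now let $S_k$ and $S_k'$ come from two minimizers. Equality in the midpoint convexity inequality shows that $\ell_k$ is affine on the segment $[S_k,S_k']$ almost surely. By continuity this holds at every $(U,Z)$. At $U=0$ the segment is the same for all $k$, so strict convexity of $\sum_k\ell_k$ gives $(b,A)=(b',A')$. A differentiable convex function has constant gradient on any segment on which it is affine, which gives the last claim. ∎

With the terms $\theta_GU$ deleted, the same proof gives existence and uniqueness of the risk minimizer on every Gaussian task.

Fix a minimizer. For an affine function $a(U,Z)$, define

$$
T_ka=\mathbb E_k[\nabla\ell_k(S_k)\,a],\qquad H_k=\mathbb E_k\nabla^2\ell_k(S_k).
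$$

Put

$$
V=\operatorname{range}A,\qquad V_k=V+\mathbb R\,\theta_{G(k)},\qquad\mathcal F=\sum_k\operatorname{range}T_k.
$$

The first-order conditions are

$$
\sum_kT_k1=0,\qquad\sum_kT_kZ_i=0\ \ (i\le n),\qquad\sum_{k\in G}T_kU=0\ \ \text{for every block }G. \tag{4}
$$

We also have

$$
H_kV_k\subseteq\operatorname{range}T_k\subseteq E_k. \tag{5}
$$

The first inclusion follows from (F2), because nondegeneracy of $Q_k$ lets $\mathrm{Cov}(S_k,a)$ range over $V_k$. The second follows from the definition of $E_k$. Finally,

$$
r\in V_k\ \text{ and }\ r^\top H_kr=0\quad\Longrightarrow\quad r\perp E_k. \tag{6}
$$

Indeed, the continuous nonnegative function $r^\top\nabla^2\ell_k\,r$ then vanishes on the support $b+V_k$ of $S_k$. This support contains a line with direction $r$, so (F1) applies.

### Step 2: Adding weak features

**Lemma B.2.** *There is a design of size at most $m$ for which*

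$$
\mathcal F\cap V^\perp=\{0\}. \tag{7}
$$

*Proof.* Suppose a design of size $n$ has injective $A$ and violates (7). We construct a design of size $n+1$ with injective $A$. Starting from $n=0$, this can be done at most $m$ times, which proves the lemma.

Choose affine functions $a_k$ such that $\phi=\sum_kT_ka_k$ is nonzero and orthogonal to $V$. Under class $k$, append the coordinate

$$
Z_{n+1}=\xi+\varepsilon a_k(U,Z),
$$

where $\xi$ is an independent standard normal variable. For small $\varepsilon$ this is a design, since total variation is continuous in the parameters of nondegenerate Gaussians.

Take a minimizer for the new design. Write $[A^\varepsilon\ \ q^\varepsilon]$ for its coefficient matrix and $S_k^\varepsilon$ for its scores. At $\varepsilon=0$, Jensen's inequality shows that an old minimizer, extended by $q=0$, is optimal. By Lemma B.1 and (F3), along a sequence $\varepsilon\to0$ the new minimizers converge, with

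$$
A^\varepsilon\to A,\qquad q^\varepsilon\to0,\qquad S_k^\varepsilon\to S_k',
$$

where the $S_k'$ come from a minimizer for the old design.

By (F2), the first-order condition for $q^\varepsilon$ is

$$
\Big(\sum_k\mathbb E_k\nabla^2\ell_k(S_k^\varepsilon)\Big)q^\varepsilon+\varepsilon\sum_k\mathbb E_k[\nabla\ell_k(S_k^\varepsilon)\,a_k]=0,
$$

where the expectations include $\xi$. The second sum tends to $\phi$, by Lemma B.1. The matrix tends to $\tilde H=\sum_k\mathbb E_k\nabla^2\ell_k(S_k')$.

The point $b$ lies in the support of every $S_k'$. A null vector of $\tilde H$ is therefore a null vector of $\sum_k\nabla^2\ell_k(b)$, so $\tilde H\succ0$. Consequently

$$
q^\varepsilon/\varepsilon\to-\tilde H^{-1}\phi.
$$

This limit is outside $V$, because $\phi\perp V$ and $\phi^\top\tilde H^{-1}\phi>0$. Thus $[A^\varepsilon\ \ q^\varepsilon/\varepsilon]$ converges to an injective matrix. It follows that $[A^\varepsilon\ \ q^\varepsilon]$ is injective for small $\varepsilon$ in the sequence. ∎

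From now on, fix a design satisfying (7).

### Step 3: Moving the coefficients $\theta_G$ into $V$

For a block $G$, let $H_G=\sum_{k\in G}H_k$. Applying (F4) to $\phi=H_G\theta_G$ gives $v\in V$ with $H_G(\theta_G-v)\perp V$. This vector lies in $\mathcal F$ by (5), so it is zero by (7). Since each $H_k\succeq0$, (6) gives $\theta_G-v\perp E_k$ for every $k\in G$.

Replace $\theta_G$ by $v$. This leaves $\ell_k(S_k)$, $T_k$ and $H_k$ unchanged. Hence (4)–(7) still hold, and now every $\theta_G$ lies in $V$.

### Step 4: Cancelling the gradients of informative features

Fix a block $G$ and a class $j\in G$. By (4), (5) and (3),

$$
T_jU=-\sum_{k\in G\setminus\{j\}}T_kU\ \in\ E_j\cap E_{G\setminus\{j\}}\ \subseteq\ E_{[K]\setminus G}.
$$

Let $H'=\sum_{k\notin G}H_k$. If $r\in V$ and $r^\top H'r=0$, then (6) gives $r\perp E_{[K]\setminus G}$, and so $r\perp T_jU$. By (F4), there is $v_j\in V$ with $T_jU+H'v_j\perp V$. This vector lies in $\mathcal F$, so it is zero by (7).

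For each $k\notin G$, use (5) to choose an affine function $a_{jk}$ with $T_ka_{jk}=H_kv_j$. Put $a_{jj}=U$, and put $a_{jk}=0$ for $k\in G\setminus\{j\}$. Then

$$
\sum_kT_ka_{jk}=0\qquad\text{for every }j\in[K]. \tag{8}
$$

### Step 5: The task

Under class $k$, draw $(U,Z)\sim Q_k$ and form $X^0=(Z,g,y)\in\mathbb R^{n+s+K}$, where

$$
g_G=U\,\mathbf 1_{k\in G},\qquad y_j=a_{jk}(U,Z).
$$

Define the linear map

$$
W(z,g,y)=Az+\sum_G\theta_Gg_G.
$$

Its range is $V$, by Step 3. Let $\zeta$ be an independent standard Gaussian vector on $\ker W$, and let $P_k$ be the law of $X=X^0+\sigma\zeta$, with $\sigma>0$. Under class $k$ we have $WX+b=S_k$. The dimension is at most $m+2K$.

**Nondegeneracy.** Suppose $w^\top X$ is constant under $P_k$. The noise $\zeta$ forces $w\perp\ker W$, so $w=W^\top\lambda$ for some $\lambda$. Then $\lambda^\top S_k$ is constant. Since $Q_k$ is nondegenerate, $\lambda\perp V$, and hence $w=0$. Thus $(P_k)$ is a Gaussian task.

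**Optimality.** At $(W,b)$, the gradient of the risk in the intercept and in the coefficients of $Z$ and $g$ vanishes by (4). The gradient in the coefficients of $y$ vanishes by (8). The centered independent noise contributes nothing. Hence $(W,b)$ is the unique risk minimizer.

**Separability.** Put $f_j=g_{G(j)}+\kappa y_j$, with $\kappa>0$. Under class $k$,

$$
f_j(X^0)=\begin{cases}(1+\kappa)U,&j=k,\\ U,&j\in G(k)\setminus\{k\},\\ \kappa\,a_{jk}(U,Z),&j\notin G(k).\end{cases}
$$

As $\kappa\downarrow0$, the probability that $f_k(X^0)$ is the strict maximum tends to $\Phi(R)>1-\delta$. Choose $\kappa$ small and then $\sigma$ small. The task is then $\delta$-separable, with error strictly below $\delta$.

**Collapse.** Within a block, $S_k$ is the same function of $(U,Z)$ for every $k$. Therefore $\mathrm{TV}(\nu_j,\nu_k)\le\mathrm{TV}(Q_j,Q_k)<\delta$.

For any decoder $D$, comparing each $\nu_k$ with one member of its block gives $\sum_{k\in G}\nu_k(D=k)\le1+|G|\delta$. Hence $\mathrm{Acc}\le s/K+\delta$. Letting $\delta\downarrow0$ completes the proof. ∎

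## Appendix C: Proofs of Lemma 7 and Theorems 8 and 9

**Proof of Lemma 7.** We construct blocks $G_1,G_2,\dots$ in order. Put $F_0=\{0\}$ and $F_t=E_{G_1\cup\dots\cup G_t}$.

At step $t$, consider the images in $\mathbb R^m/F_{t-1}$ of the spaces $E_k$ not yet assigned, and let $d_t$ be their largest dimension. Start with an index attaining $d_t$. Extend it to an inclusion-maximal set $G_t$ of unassigned indices whose images form a direct sum. Continue until all indices are assigned, and let $s$ be the number of blocks.

For $j\in G_t$, a vector in $E_j\cap E_{G_t\setminus\{j\}}$ has zero image in the quotient. It therefore lies in $F_{t-1}\subseteq E_{[K]\setminus G_t}$. Thus the partition is collapsible.

By maximality, the image of every space left after step $t$ meets $F_t/F_{t-1}$ nontrivially. Hence $d_{t+1}\le d_t-1$. Since $d_s\ge0$, we get $d_t\ge s-t$, and so

$$
m\ge\sum_{t=1}^s\dim(F_t/F_{t-1})\ge\sum_{t=1}^sd_t\ge\frac{s(s-1)}2.\qquad∎
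$$

**Proof of Theorem 8.** The risk is a sum of separate binary problems, one for each edge. We begin with the known binary calculation. After minimizing over the intercept, edge $\{i,j\}$ contributes

$$
2\sqrt{\pi_i\pi_j}\,\exp\!\Big(-\tfrac12w^\top(\mu_i-\mu_j)+\tfrac14w^\top(\Sigma_i+\Sigma_j)w\Big).
$$

The learned slope is thus $w_{ij}=(\Sigma_i+\Sigma_j)^{-1}(\mu_i-\mu_j)$. It does not depend on $\pi$, so neither does the accuracy. By Cauchy–Schwarz, it maximizes

$$
\Delta_{ij}(w)=\frac{w^\top(\mu_i-\mu_j)}{\sqrt{\sigma_i(w)^2+\sigma_j(w)^2}},\qquad\sigma_k(w)^2=w^\top\Sigma_kw.
$$

Suppose the task is $\delta$-separable with $\delta<1/2$, and put $z=-\Phi^{-1}(\delta)>0$. The slope $w$ of $f_i-f_j$ is nonzero and satisfies $w^\top(\mu_i-\mu_j)\ge z(\sigma_i(w)+\sigma_j(w))$. Hence

$$
\Delta_{ij}(w_{ij})\ge z. \tag{9}
$$

*The complete graph.* Since $\sigma_i+\sigma_j\le\sqrt2\,(\sigma_i^2+\sigma_j^2)^{1/2}$, (9) gives a threshold on $u_{ij}$ with both errors at most $\Phi(-z/\sqrt2)$. Predict a class when it wins all of its comparisons. A union bound gives the stated accuracy.

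*Upper bound for general $\Gamma$.* The space $E_k$ is spanned by the coordinates of the edges at $k$. Within an independent set of $\Gamma$ these spaces are linearly independent. The classes of a proper coloring thus form a collapsible partition, and Theorem 6 gives $\mathcal A\le\chi(\Gamma)/K$.

*Lower bound for general $\Gamma$.* Take $\delta_n$-separable tasks with $\delta_n\to0$ whose accuracies converge to $\mathcal A$. Pass to a subsequence on which every $\mathrm{TV}(\nu_j,\nu_k)$ converges. Link $j$ and $k$ when the limit is less than $1$.

We claim that each connected component of the links is an independent set of $\Gamma$. Suppose instead that the ends of an edge $\{i,j\}$ are joined by a chain of links, and project all score laws onto $u_{ij}$. These projections are nondegenerate Gaussians on the line. If two such laws have total variation bounded away from $1$, then their variance ratio and their standardized mean difference are bounded. Following the chain shows that $\Delta_{ij}(w_{ij})$ is bounded, which contradicts (9).

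There are therefore at least $\chi(\Gamma)$ components. Choose one class from each. The pairwise total variation distances of the chosen classes tend to $1$, so pairwise tests identify them with errors tending to zero. Hence $\mathcal A\ge\chi(\Gamma)/K$. ∎

**Proof of Theorem 9.** Put $c=\min\{K,c(m)\}$. Lemma 7 and Theorem 6 give $\mathcal A\le c/K$ for every smooth convex loss and every prior.

For attainment, let $\Gamma$ be a clique on $c$ classes together with $K-c$ isolated vertices. It uses $c(c-1)/2\le m$ scores. Collect any remaining scores in a vector $v$, and add $\lVert v\rVert^2$ to each $\ell_k^\Gamma$. The resulting loss is smooth and convex, and the learned $v$ is identically zero. By Theorem 8 and its proof, its guaranteed accuracy is $c/K$, and its accuracy on each task does not depend on the prior. ∎

## Appendix D: Proofs for Section 3

**Proof of Corollary 10.** For each pair of classes,

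$$
q_ie^{-u_{ij}}+q_je^{u_{ij}}\ge2\sqrt{q_iq_j}.
$$

When all $q_k>0$, equality holds for all pairs at $u_{ij}=u_i-u_j$, with $u_k=\frac12\log(q_k/q_K)$. For general $q$, replace $q_k$ by $q_k+\varepsilon$ in this choice of $u$ and let $\varepsilon\downarrow0$. Both losses therefore have

$$
\underline L(q)=2\sum_{i<j}\sqrt{q_iq_j}.
$$

Their guaranteed accuracies are given in Table 1. ∎

**Proof of Corollary 11.** By Theorem 6, the partition whose only nonsingleton block is $\{i,j\}$ is not collapsible. So there is $v_{ij}\in E_i\cap E_j$ outside $E_{[K]\setminus\{i,j\}}$. Choose $r_{ij}\perp E_{[K]\setminus\{i,j\}}$ with $r_{ij}^\top v_{ij}=1$. Then $\ell_k$ is constant along $r_{ij}$ for $k\notin\{i,j\}$.

Every other pair $\{k,l\}$ contains a class outside $\{i,j\}$, so $r_{ij}^\top v_{kl}=0$. The families $(r_{ij})$ and $(v_{ij})$ are biorthogonal, and hence the $r_{ij}$ are linearly independent. ∎

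**Proof of Corollary 12.** Let $\ell_k^\sigma(u)=\mathbb E\,\ell_k(u+\sigma\xi)$, with $\xi\sim N(0,I_m)$. These functions are smooth and convex, with bounded first and second derivatives. For small $\sigma$ they are uniformly within $\delta/2$ of the $\ell_k$.

Their sum is coercive. Its Hessian is positive definite, because a null direction at one point would force $\sum_k\ell_k$ to be affine along that direction, contrary to coercivity. Apply Theorem 6 and Lemma 7 to $\ell^\sigma$. On the resulting task, the minimizer for $\ell^\sigma$ has $\ell$-risk within $\delta$ of the minimum, and its accuracy is at most $c(m)/K+\delta$. ∎

**Proof of Remark 1.** For a softmax loss, the $K\times K$ matrix with rows $\pi_k\mathbb E_k[h(p_k)(p-e_k)]$ has positive off-diagonal entries and zero row sums. Its rank is therefore $K-1$, and deleting the last column preserves the rank. The resulting rows are the vectors $T_k1$.

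Thus $\mathcal F=\mathbb R^{K-1}$, and (7) gives $V=\mathbb R^{K-1}$. All score laws are nondegenerate, so their total variation distances are continuous in $W$ and in the task parameters. The minimizer is continuous in the task parameters by (F3). ∎
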